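\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage[round]{natbib}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}

\title{Shrinkage under a matrix loss function,\\ one column at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the mean of a random matrix with $p$ independent columns is
estimated by shrinking each column. Abu-Shanab, Kent and Strawderman showed
that this improves on the unbiased estimator under matrix quadratic loss when
the tuning constant lies between $0$ and $2/p$. A simpler proof is given. The
estimator is a weighted average of $p+1$ estimators, each of which alters at
most one column and does not increase the risk, and $(0,2/p)$ is the interval
on which the weights are positive. The argument also covers unequal tuning
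constants and, for $p\geq2$, the endpoint $2/p$.
\end{abstract}

\section{Introduction}

The idea of this note is easiest to see for vector data. Let $\bs x$
$(n\times1)$ have mean $\bs\theta$, and consider the estimators
$\bs x-a\bs g$, where $a$ is a tuning constant and the shrinkage function
$\bs g=\bs g(\bs x,u)$ may involve an auxiliary random variable $u$. All data
vectors and shrinkage functions are taken to be square integrable. The
standard hypothesis on $\bs g$ is the cross-product inequality
\begin{equation}\label{eq:cross}
\delta\geq\gamma>0\quad\text{for all }\bs\theta,\qquad\text{where }
\delta=E\{(\bs x-\bs\theta)^T\bs g\},\quad \gamma=E\|\bs g\|^2 .
\end{equation}
For example, if $\bs x\sim N_n(\bs\theta,I_n)$ with $n\geq3$, then the
function $\bs g=(n-2)\bs x/\|\bs x\|^2$ of \citet{JS} satisfies
(\ref{eq:cross}) with $\delta=\gamma$ \citep{Stein}.

The only tool needed below is the strict convexity of the squared norm. If
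$\bar{\bs y}=\sum w_j\bs y_j$ is an average of finitely many square integrable
random vectors, with positive weights summing to one, then
\begin{equation}\label{eq:convex}
E\|\bar{\bs y}\|^2<\max_j E\|\bs y_j\|^2
\quad\text{unless the $\bs y_j$ are almost surely all equal},
\end{equation}
because
$\|\bar{\bs y}\|^2=\sum w_j\|\bs y_j\|^2-\sum w_j\|\bs y_j-\bar{\bs y}\|^2$.
As an illustration, here is the classical result for vectors.

\begin{Theorem}\label{th:vector}
If (\ref{eq:cross}) holds and $0<a<2$, then
$E\|\bs x-a\bs g-\bs\theta\|^2<E\|\bs x-\bs\theta\|^2$ for all $\bs\theta$.
\end{Theorem}

\begin{proof}
The risk of $\bs x-2\bs g$ is that of $\bs x$ minus $4(\delta-\gamma)\geq0$.
Now apply (\ref{eq:convex}) to the errors of $\bs x$ and $\bs x-2\bs g$, with
weights $1-a/2$ and $a/2$.
\end{proof}

\citet[Theorem 2]{AKS} found the counterpart of this result for an
$n\times p$ mean matrix $\Theta$ and the $p\times p$ risk
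\begin{equation}\label{eq:risk}
R(\hat\Theta,\Theta)=E\{(\hat\Theta-\Theta)^T(\hat\Theta-\Theta)\},
\end{equation}
with $2/p$ in place of $2$. The aim here is to prove their theorem by
replacing the line segment from $\bs x$ to $\bs x-2\bs g$ with a simplex.

The original proof expands the risk as a double sum over pairs of columns,
bounds the Gram matrix of the shrinkage functions by two applications of the
Cauchy--Schwarz inequality, and then examines a quadratic in $a$. For normal
data, \citet[Proposition 4.17]{MS} account for the James--Stein case through
matrix superharmonicity. They too bound a Gram matrix, by normalizing it and
taking the trace. (Both papers are quoted from their arXiv versions.)
Improving estimators by averaging under a strictly convex loss is an old
device; see, e.g., \citet[Section 1.7]{LC}. It is also well known that
doubling the James--Stein correction restores the risk of $\bs x$. The
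contribution of this note is the choice of estimators to average in the matrix
problem, which I have not seen elsewhere.

The theorem is proved in Section 2, and Section 3 looks at the scope of the
argument.

\section{Matrix data}

Let $X$ $(n\times p)$ have mean $\Theta$, and denote their columns by
$\bs x_{(j)}$ and $\bs\theta_{(j)}$. Column $j$ comes with an optional
auxiliary variable $u_j$ and a shrinkage function
$\bs g_{(j)}=\bs g_{(j)}(\bs x_{(j)},u_j)$. Set
\[
\delta_j=E\{(\bs x_{(j)}-\bs\theta_{(j)})^T\bs g_{(j)}\},\qquad
\gamma_j=E\|\bs g_{(j)}\|^2 .
\]
The diagonal shrinkage estimator $\hat\Theta_a$ is the matrix with columns
$\bs x_{(j)}-a\bs g_{(j)}$. An estimator $\hat\Theta$ \emph{strictly
dominates} $X$ if $R(X,\Theta)-R(\hat\Theta,\Theta)$ is positive definite for
every $\Theta$, that is, if
\begin{equation}\label{eq:goal}
E\|(\hat\Theta-\Theta)\bs\alpha\|^2<E\|(X-\Theta)\bs\alpha\|^2
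\end{equation}
for every $\Theta$ and every nonzero $\bs\alpha\in\mathbb R^p$.

\begin{Theorem}[Abu-Shanab, Kent and Strawderman]\label{th:matrix}
Suppose that, for every $\Theta$, the pairs $(\bs x_{(j)},u_j)$,
$j=1,\ldots,p$, are independent and $\delta_j\geq\gamma_j>0$ for each $j$.
Then $\hat\Theta_a$ strictly dominates $X$ whenever $0<a<2/p$.
\end{Theorem}

\begin{proof}
Fix $\Theta$ and $\bs\alpha\neq\bs0$. Put $\bs y_0=(X-\Theta)\bs\alpha$ and
$\bs y_j=\bs y_0-2\alpha_j\bs g_{(j)}$ for $j=1,\ldots,p$. The columns of
$X-\Theta$ other than the $j$th have mean zero and are independent of
$\bs g_{(j)}$, so $E(\bs y_0^T\bs g_{(j)})=\alpha_j\delta_j$ and
\begin{equation}\label{eq:vertex}
E\|\bs y_j\|^2=E\|\bs y_0\|^2-4\alpha_j^2(\delta_j-\gamma_j)
\leq E\|\bs y_0\|^2 .
\end{equation}
Also
\begin{equation}\label{eq:average}
(\hat\Theta_a-\Theta)\bs\alpha
=\Bigl(1-\frac{pa}2\Bigr)\bs y_0+\frac a2\,\bs y_1+\cdots+\frac a2\,\bs y_p .
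\end{equation}
The weights are positive and sum to one, and the vectors are not almost surely
all equal, since $\alpha_j^2\gamma_j>0$ for some $j$. Hence (\ref{eq:convex})
gives (\ref{eq:goal}).
\end{proof}

\noindent Comments
\begin{enumerate}
\item[(a)] The vector $\bs y_j$ is the error, in direction $\bs\alpha$, of the
estimator which shrinks column $j$ with constant $2$ and leaves the other
columns alone. Thus $\bs y_0,\ldots,\bs y_p$ lie in a closed ball of $L^2$, and
their average lies in its interior. No product
$\bs g_{(j)}^T\bs g_{(k)}$ with $j\neq k$ has to be written down, so there is
no Gram matrix to bound. Nor is there a quadratic in $a$ to examine: both ends
of the interval $(0,2/p)$ are read off from the weights in (\ref{eq:average}).

\item[(b)] Each column may be given its own constant. For the estimator with
columns $\bs x_{(j)}-a_j\bs g_{(j)}$, the weights become
$1-s/2,\ a_1/2,\ldots,a_p/2$, where $s=\sum a_j$. The same proof gives strict
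domination when all $a_j>0$ and $s<2$.

\item[(c)] For $p\geq2$ the value $s=2$ is also allowed. The vector $\bs y_0$
then drops out of the average, so it must be checked that
$\bs y_1,\ldots,\bs y_p$ are not almost surely all equal. Choosing $j$ with
$\alpha_j\neq0$ and any $k\neq j$ gives
\[
E\{(\bs x_{(j)}-\bs\theta_{(j)})^T(\bs y_k-\bs y_j)\}=2\alpha_j\delta_j\neq0,
\]
as required. In particular, Theorem \ref{th:matrix} remains true at $a=2/p$
when $p\geq2$.

\item[(d)] The averaging argument finds the whole region of domination in the
James--Stein case. Let the entries of $X$ be independent $N(\theta_{ij},1)$,
with $n\geq3$ and $p\geq2$, and let
$\bs g_{(j)}=m\bs x_{(j)}/\|\bs x_{(j)}\|^2$, $m=n-2$. Then strict domination
holds if and only if all $a_j>0$ and $s\leq2$.

Only necessity remains to be shown. When $\bs\alpha$ is the $j$th coordinate
vector, the reduction in risk is $a_j(2-a_j)\gamma_j$, which forces $a_j>0$.
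For the condition on $s$, use the example given by \citet[Comment (c)]{AKS} for
equal constants. Take $\bs x_{(j)}=\kappa\bs e+\bs z_j$, where $\bs e$ is a
unit vector and the $\bs z_j$ are independent $N_n(\bs0,I_n)$, and let
$\kappa\to\infty$. Then $\kappa\bs g_{(j)}\to m\bs e$ pointwise, and
$\|\kappa\bs g_{(j)}\|\leq2m$ on the event $\|\bs x_{(j)}\|\geq\kappa/2$. The
complementary event has probability tending to zero and contributes at most
\[
m^2\kappa^2\exp(-\kappa^2/8)\int_{\|\bs x\|<\kappa/2}\|\bs x\|^{-2}\,d\bs x
=O\{\kappa^n\exp(-\kappa^2/8)\}
\]
to $E\|\kappa\bs g_{(j)}\|^2$. Hence $\kappa\bs g_{(j)}\to m\bs e$ in $L^2$.
For $\bs\alpha=(1,\ldots,1)^T$, the reduction in risk multiplied by $\kappa^2$
is therefore
\[
2\sum_j a_j\kappa^2\gamma_j-E\Bigl\|\sum_j a_j\kappa\bs g_{(j)}\Bigr\|^2
\longrightarrow m^2s(2-s),
\]
and the limit is negative if $s>2$.
\end{enumerate}

\section{Discussion}

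The proof shows how much of each hypothesis is used. Independence enters only
through the relations $E\{(\bs x_{(k)}-\bs\theta_{(k)})^T\bs g_{(j)}\}=0$ for
$k\neq j$. The cross-product inequality enters only to ensure that a single
column can be altered without raising the risk.

Any other way of improving part of the matrix can therefore be used instead.
Suppose that the columns fall into independent blocks $X_1,\ldots,X_q$, and
that $T_b=T_b(X_b)$ strictly dominates $X_b$ as an estimator of $E(X_b)$.
Replace $X_b$ by $T_b$ for one value of $b$. The other blocks remain unbiased
and independent of $T_b$, so the risk matrix stays block diagonal, and only its
$b$th block changes, decreasing by a positive definite matrix. Now average
these $q$ estimators with positive weights $w_b$ summing to one. By convexity,
the estimator with blocks
\[
X_b+w_b(T_b-X_b),\qquad b=1,\ldots,q,
\]
strictly dominates $X$.

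For example, suppose that the entries are independent and normal with unit
variance. On a block of $r\leq n-2$ columns, the estimator
$T_b=X_b\{I_r-(n-r-1)(X_b^TX_b)^{-1}\}$ of \citet{EM} has risk
$nI_r-(n-r-1)^2E\{(X_b^TX_b)^{-1}\}$ \citep[equation (3)]{MS}, and so strictly
dominates $X_b$. Averaging over such blocks gives a dominating estimator of
Efron--Morris type for every $p$, provided that $n\geq3$.

\end{document}
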